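# The Size of Sure Screening Sets in Ultrahigh-Dimensional Additive Models with Dependent Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many predictors a sure screening procedure must retain in an additive model with $s=n^a$ relevant components, $0<a<1$. The components have smoothness $d>1$ and norms bounded away from zero. The predictor distribution is unknown, its additive covariance operator has spectrum bounded away from zero and infinity, and the dimension satisfies $p\ge n^2$ and $\log p=n^{o(1)}$. In the worst case, every sure screening procedure retains at least $s^{2d+2}n^{-2d-o(1)}$ predictors. If $a>(4d+1)/(4d+2)$, it retains almost all $p$ of them. Below this threshold, a polynomial-time forward procedure achieves sure screening with at most $\exp(C\log^2 n)$ predictors. Suppose further that the pairwise dependence is square summable and, above the level $n^{-1/2}$, decays geometrically along an unknown ordering. Then the procedure retains at most $\max(s,s^{2d+2}n^{-2d})n^{o(1)}$ predictors, which matches the lower bound. In this class, the customary screening size $n/\log n$ is attainable for $a<(2d+1)/(2d+2)$ and unattainable for $a>(2d+1)/(2d+2)$.

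*Key words and phrases:* Additive models, forward regression, minimax lower bound, phase transition, screening consistency, ultrahigh-dimensionality.

## 1. Introduction

Variable screening replaces a very large set of predictors with a small one that still contains every relevant predictor. Fan and Lv (2008) formulated this sure screening property for linear models and proposed retaining about $n/\log n$ predictors. Fan, Feng, and Song (2011) extended marginal screening to additive models. A marginal method can fail because the effect of a relevant predictor may be cancelled by the effects of predictors correlated with it.

Forward methods respond by removing the fitted effects before screening again. Wang (2009) proved their screening consistency for linear models, and Cheng, Honda, and Zhang (2016) did so for varying-coefficient models. Zhong, Duan, and Zhu (2020) proposed forward additive regression (FAR) and studied it for a fixed number of relevant components. With $m_n\asymp n^{1/(2d+1)}$ spline functions per predictor, FAR can take at most $n/m_n\asymp n^{2d/(2d+1)}$ steps.

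The same quantity limits other parts of the additive theory. The minimax estimation risk contains the term $sn^{-2d/(2d+1)}$ (Raskutti, Wainwright, and Yu, 2012; Ferrere, Gamboa, and Loubes, 2026). For dependent predictors and signals of fixed size, the exhaustive selection rule of Wahl (2014) is shown to be consistent when $s^{(2d+1)/(2d)}\log^4p$ is small relative to $n$. Beyond this range, the other effects cannot be removed accurately, and their unestimated remainder may still cancel a relevant predictor. To our knowledge, it is not known whether sure screening is then possible, or at what model size.

In this paper, we answer this question for $s=n^a$ relevant components of fixed strength, with $p\ge n^2$ and $\log p=n^{o(1)}$. Table 1 gives the answer under conditions (A1)–(A6) of Section 3. The last of these restricts the pairwise dependence. Without it, the first and last rows are unchanged. In the two middle rows, the lower bound still holds and our upper bound is $\exp(C\log^2n)$.

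**Table 1.** Smallest worst-case size of a sure screening set under (A1)–(A6). The first three sizes are given up to a factor $n^{o(1)}$.

| Range of $a$ | Range for $d=2$ | Size |
|---|---|---|
| $a<\frac{2d}{2d+1}$ | $a<4/5$ | $s$ |
| $\frac{2d}{2d+1}\le a<\frac{2d+1}{2d+2}$ | $4/5\le a<5/6$ | $s^{2d+2}n^{-2d}$, below $n/\log n$ |
| $\frac{2d+1}{2d+2}<a<\frac{4d+1}{4d+2}$ | $5/6<a<9/10$ | $s^{2d+2}n^{-2d}$, above $n$ |
| $\frac{4d+1}{4d+2}<a<1$ | $9/10<a<1$ | $\{1-o(1)\}p$ |

Thus, screening remains possible well beyond the step limit of FAR, but it then requires polynomially many false positives for each relevant predictor. At the last threshold, it breaks down completely. These effects need both dependence and nonparametric components. With independent predictors, size $s$ suffices for every $a<1$. In a well-conditioned Gaussian linear model, the LASSO screens at size $O(s)$ throughout the same range (Bickel, Ritov, and Tsybakov, 2009).

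The closest lower bounds concern linear models. Verzelen (2012) showed that dimension reduction fails when $s\log(p/s)$ is much larger than $n$, whereas here $s\log p=o(n)$. Verzelen and Gassiat (2018), Kong and Valiant (2018), and Bradic, Fan, and Zhu (2022) showed that an unknown covariance, combined with dense coefficients, obstructs inference on a scalar parameter. Our lower bounds draw on that idea. To bound a screening size, however, one needs many interchangeable predictors in a single design, while the regression function remains exactly additive and smooth. We construct such designs and prove the interchangeability by a contraction argument for posterior distributions.

Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 concludes. Complete proofs follow in the Supplementary Material.

## 2. Forward Screening with Completion

### 2.1 Model Setup

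We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^p$ and

$$Y=\beta_0+\sum_{j=1}^pf_j(X_j)+\varepsilon,\qquad \int_0^1f_j=0 .$$

Let $\mathcal T=\{j:f_j\ne0\}$. A procedure $\widehat{\mathcal S}$ has the *sure screening property* over a class of models if $P(\mathcal T\subset\widehat{\mathcal S})\to1$ uniformly over that class. Fix $a\in(0,1)$ and $d>1$, and put

$$s=\lfloor n^a\rfloor,\qquad \Delta=s(s/n)^{2d},\qquad \ell=\lceil\log n\rceil .$$

Here $\Delta$ is the order of the total squared approximation error when each of $s$ components receives $n/s$ basis functions.

Let $\mathcal H$ be the Hilbert space of $g=(g_1,\ldots,g_p)$ with $\int g_j=0$ and $\|g\|^2=\sum_j\int g_j^2<\infty$. We write $g(X)=\sum_jg_j(X_j)$, and $g_A$ keeps only the coordinates in $A$. The additive covariance operator $\Sigma$ is defined by $\langle g,\Sigma h\rangle=\operatorname{cov}\{g(X),h(X)\}$.

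Let $\pi_j,\pi_{jk}$ denote the marginal and bivariate densities, and $F_j,F_{jk}$ the distribution functions. Define

$$\omega_{jk}^2=\int_0^1\!\!\int_0^1\{F_{jk}(x,y)-F_j(x)F_k(y)\}^2\,dx\,dy .$$

Then $2\omega_{jk}$ is the distance covariance of Székely, Rizzo, and Bakirov (2007). Let $\hat\omega_{jk}$ be the empirical version of $\omega_{jk}$, computed from the full sample.

Let $r$ be the largest integer below $d$. For $M$ a power of two, let $P_{A,M}$ be the orthogonal projection onto the elements of $\mathcal H$ that are supported on $A$ and whose coordinates are splines of degree $r$ on $M$ equal intervals. These spaces are nested. We abbreviate $P_{\{j\},M}$ to $P_{j,M}$.

To remove means, we use the observations in pairs. For a pair $W=(X,X')$, put

$$g(W)=\{g(X)-g(X')\}/\sqrt2,\qquad \widetilde Y=(Y-Y')/\sqrt2 .$$

Then $E\{g(W)h(W)\}=\langle g,\Sigma h\rangle$. Define $U_{A,M}(W)\in\mathcal H$ by $\langle U_{A,M}(W),g\rangle=(P_{A,M}g)(W)$. In an orthonormal spline basis, this is the vector of differenced basis functions.

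### 2.2 Algorithm

Let $J=\lceil24\log p\rceil$ and $N=\lfloor n/(8J\ell^2)\rfloor$. A *batch* consists of $N$ pairs, and each operation below uses new batches, shared by all $j$. Let $M$ be the largest power of two with $s\ell^3M\le N$, and put

$$\bar\Delta=\ell(1+sM^{-2d}),\qquad \tau=1/(\ell\bar\Delta).$$

We also use a power of two $m$ and an integer $C_0$. Both are large constants that depend only on the constants in (A1)–(A3). Let $\mathcal B_j$ be an orthonormal basis of the range of $P_{j,m}$.

Let $M_0=2^{l_0}M$ be the largest power of two not exceeding $n$. For a set $S$, define

$$\Omega=P_{S,M}+\sum_{l=1}^{l_0}2^{-l/2}\,(P_{S,2^lM}-P_{S,2^{l-1}M}),\qquad \kappa_j=\sum_{\phi\in\mathcal B_j}\|\Omega\Sigma\phi\|^2 .$$

The number $\kappa_j$ measures the dependence between $X_j$ and the additive functions of the predictors in $S$.

**Algorithm 1**

*Step 1 (Initialization).* Set $S=\emptyset$ and $\hat f=0$.

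*Step 2 (Forward updating).* Repeat the following $\ell^2$ times.

- (2.1) For every $j$, let $\hat\Gamma_j$ be the coordinatewise median of $J$ batch means of $U_{j,m}(W)\{\widetilde Y-\hat f(W)\}$.
- (2.2) Add to $S$ the $s$ predictors outside $S$ with the largest $\|\hat\Gamma_j\|$.
- (2.3) Add to $\hat f$ one batch mean of $\lambda^{-1}U_{S,M}(W)\{\widetilde Y-\hat f(W)\}$, where $\lambda$ is the constant in (A2).

*Step 3 (Search for hidden predictors).* Recompute $\hat\Gamma_j$ as in (2.1). For $\phi\in\mathcal B_j$, form the inner product of two independent batch means of $\phi(W)\Omega U_{S,M_0}(W)$, and sum over $\phi$. Let $\hat\kappa_j$ be the median of $J$ independent copies of this sum. Set

$$\mathcal C_0=\{j\notin S:\ \hat\kappa_j\ge\tau\ \text{ or }\ \|\hat\Gamma_j\|^2\ge1/\ell\}.$$

*Step 4 (Completion).* Join $j$ and $k$ by an edge if $\hat\omega_{jk}\ge\tau$. Let $\mathcal C_t$ be the set of predictors within graph distance $t$ of $\mathcal C_0$. Output $\widehat{\mathcal S}=S\cup\mathcal C_{C_0\ell}$.

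Step 2 is a batch relative of FAR and of iterative nonparametric independence screening. Step 3 handles predictors that are cancelled by the unestimated part of the selected components. Such a predictor must depend on the selected predictors, and this dependence can be detected without estimating its direction. We use a quadratic statistic of the type studied by Dicker (2014). Step 4 finds predictors that are cancelled by other unselected predictors. A dependence graph is also used for screening in linear models by Jin, Zhang, and Zhang (2014).

**Remark.** The running time is polynomial in $n$ and $p$. The algorithm uses $s$, $d$, and the constants in (A1)–(A3). It does not use the ordering or the constant in (A6).

## 3. Theoretical Properties

We impose the following conditions, with fixed constants $K,K_1>0$, $\lambda>1$, and $0<c_f\le K/8$.

**(A1)** Each $f_j$ and its first $r$ derivatives are bounded by $K$, and $|f_j^{(r)}(x)-f_j^{(r)}(y)|\le K|x-y|^{d-r}$.

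**(A2)** Each $X_j$ has a density, and $\lambda^{-1}\|g\|^2\le\operatorname{var}\{g(X)\}\le\lambda\|g\|^2$ for all $g\in\mathcal H$.

**(A3)** $|\mathcal T|\le s$, and $\|f_j\|_2\ge c_f$ for $j\in\mathcal T$.

**(A4)** $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2\mid X)\le1$.

**(A5)** $p\ge n^2$ and $\log p=n^{o(1)}$.

**(A6)** For some ordering of the predictors, $\omega_{jk}\le K_1e^{-|j-k|/K_1}+n^{-1/2}$ for $j\ne k$. In addition, bivariate densities exist, and

$$\sum_{k\in A}\sum_{j\ne k}\iint\{\pi_{jk}(x,y)-\pi_j(x)\pi_k(y)\}^2\,dx\,dy\le K_1s\qquad\text{whenever }|A|\le s .$$

Conditions (A1) and (A3) follow Zhong, Duan, and Zhu (2020), except that the number of relevant components grows and the lower derivatives are bounded uniformly. Conditions on marginal densities alone allow two predictors to coincide, so a joint condition is needed. Condition (A2) is the additive counterpart of the eigenvalue condition of Wang (2009). For suitable constants, (A2) and (A6) hold for a Gaussian copula with AR(1) correlations, by Mehler's formula. Compound symmetry with a fixed positive correlation is excluded.

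**Theorem 1.** (Screening Consistency) *Suppose (A1)–(A5) hold. Each of the following statements about Algorithm 1 holds with probability tending to one, uniformly over the models concerned.*

*(i) If $a<2d/(2d+1)$, the set $S$ from Step 2 contains $\mathcal T$ and has size $s\ell^2$.*

*(ii) If $a<(4d+1)/(4d+2)$, then $\mathcal T\subset\widehat{\mathcal S}$ and $|\widehat{\mathcal S}|\le\exp(C\log^2n)$.*

*(iii) If $a<(4d+1)/(4d+2)$ and (A6) holds, then $|\widehat{\mathcal S}|\le n^{o(1)}s(1+\Delta)$.*

*(iv) If the predictors are independent, then for every $a<1$ the first $s$ selected predictors contain $\mathcal T$.*

The next theorem applies to all procedures, whatever their computational cost.

**Theorem 2.** (Lower Bounds) *Let $\widehat{\mathcal S}$ have the sure screening property over the models that satisfy (A1)–(A6) and have standard normal errors independent of $X$.*

*(i) If $a>2d/(2d+1)$, then for every $\gamma_0>0$ there is a sequence of such models under which*
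$$P(|\widehat{\mathcal S}|\ge n^{-\gamma_0}s\Delta)\to1 .$$

*(ii) If $a>(4d+1)/(4d+2)$, there is a sequence of such models under which $|\widehat{\mathcal S}|/p\to1$ in probability.*

*In these models, the spectrum of $\Sigma$ lies within $O(1/\log n)$ of one, and $\omega_{jk}\le n^{-1/2}$ for all $j\ne k$.*

Since $s\Delta\asymp n^{(2d+2)a-2d}$, and $s$ is a trivial lower bound, the two theorems give Table 1 and the following corollary.

**Corollary 1.** *Under (A1)–(A6), sure screening with at most $n/\log n$ predictors is possible if $a<(2d+1)/(2d+2)$ and impossible if $a>(2d+1)/(2d+2)$. Under (A1)–(A5) with $\log p/\log^2n\to\infty$, sure screening with $o(p)$ predictors is possible if $a<(4d+1)/(4d+2)$ and impossible if $a>(4d+1)/(4d+2)$.*

The exponents have a simple interpretation. After Step 2, the unestimated signal has variance about $\Delta$. To cancel an effect of fixed size, it needs a squared correlation of about $1/\Delta$ with the hidden predictor. Under (A6), about $s\Delta$ predictors can depend this strongly on the selected set, and Theorem 2(i) shows that they may be indistinguishable. Squared correlations below $n^{-1/2}$ cannot be detected in this setting. Screening therefore breaks down at $\Delta=n^{1/2}$, that is, at $a=(4d+1)/(4d+2)$.

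## 4. Conclusion

Under (A1)–(A6), we have determined the exponent of the smallest sure screening set and located the sparsity level at which dimension reduction becomes impossible. The step limit of FAR marks the point beyond which a polynomial excess of false positives is unavoidable. The limits for screening at the customary size, and for screening at all, are both strictly larger.

Several questions remain open. Without (A6), the optimal size in the middle range is only known to lie between $n^{-o(1)}s\Delta$ and $\exp(C\log^2n)$. We do not treat the boundary values in Corollary 1, vanishing signals, or polynomial growth of $\log p$. Algorithm 1 is designed to establish attainability, and we have not studied it numerically.

## Supplementary Material

Throughout, $n$ is large, and $C$ and $c_0$ are positive constants that may change from line to line.

### S1. Proof of Theorem 1

Standard spline bounds (de Boor, 2001) give

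$$\|f_{\{j\}}-P_{j,M}f\|\le CM^{-d},\qquad \|U_{A,M}(W)\|^2\le C|A|M .$$

Choose $m$ so that $\|f_{\{j\}}-P_{j,m}f\|\le c_f^2/(4\lambda^2K)$. Then, for $A\subset\mathcal T$,

$$\lambda\|f_A-P_{A,m}f\|\le\frac{\|f_A\|}{4\lambda},\qquad \langle P_{A,m}f,\Sigma f_A\rangle\ge\frac{c_f^2|A|}{2\lambda}. \tag{S1}$$

By (A5), $N=n^{1-o(1)}$, $M\to\infty$, and $\bar\Delta=n^{o(1)}(1+\Delta)$.

**Forward updating.** At any stage, put $e=f-\hat f$ and $\Gamma_j=P_{j,m}\Sigma e$. By the inequalities of Chebyshev and Hoeffding, the median of $J$ independent copies of a statistic lies within two standard deviations of its mean with probability at least $1-e^{-J/8}\ge1-p^{-3}$. The basis functions at resolution $m$ are bounded. Hence, with probability tending to one, at every stage,

$$\max_j\|\hat\Gamma_j-\Gamma_j\|^2\le C(1+\|e\|^2)/N. \tag{S2}$$

At the first stage, $\|e\|^2\le K^2s=o(N)$. For independent predictors, $\Gamma_j=0$ outside $\mathcal T$, while (S1) gives $\|\Gamma_j\|\ge c_0$ on $\mathcal T$. This proves (iv).

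Consider an iteration in which (S2) holds. Let $S$ be the set after (2.2), and put $A=\mathcal T\setminus S$ and $G=P_{S,M}\Sigma e$. We have $|A|\le s$, and each member of $A$ ranks below the $s$ predictors just added. Therefore

$$\|P_{A,m}\Sigma e\|\le\|G\|+C(s/N)^{1/2}(1+\|e\|).$$

Decompose

$$e=P_{S,M}e+P_{A,m}e+(f_S-P_{S,M}f)+(f_A-P_{A,m}f).$$

Take the inner product with $\Sigma e$, and use (A2), (S1), and $\|f_A\|\le\|e\|$. This gives

$$\lambda^{-1}\|e\|\le2\|G\|+C(s/N)^{1/2}(1+\|e\|)+C(sM^{-2d})^{1/2}+\|e\|/(4\lambda).$$

It follows that $\|G\|^2\ge c_0\|e\|^2-C(sM^{-2d}+1/\ell)$.

The error after (2.3) is $e'=e-\lambda^{-1}\hat G$. Conditionally on the earlier batches, $\hat G$ has mean $G$, and

$$E\|\hat G-G\|^2\le C|S|M(1+\|e\|^2)/N\le C(1+\|e\|^2)/\ell .$$

Thus

$$\begin{aligned}E\langle e',\Sigma e'\rangle&\le\langle e,\Sigma e\rangle-\lambda^{-1}\|G\|^2+C(1+\|e\|^2)/\ell\\&\le(1-c_0)\langle e,\Sigma e\rangle+C(sM^{-2d}+1/\ell).\end{aligned}$$

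Multiply by the indicator that (S2) has held so far, and iterate $\ell^2$ times. The expectation of the final $\|e\|^2$ on this event is at most $C(sM^{-2d}+1/\ell)$.

If $a<2d/(2d+1)$, this bound tends to zero. Since $\|e\|^2\ge c_f^2|\mathcal T\setminus S|$, part (i) follows. In general, Markov's inequality shows that, with probability tending to one,

$$\|e\|^2\le\bar\Delta,\qquad |\mathcal U|\le\bar\Delta/c_f^2,\qquad\text{where }\mathcal U=\mathcal T\setminus S. \tag{S3}$$

We condition on the batches of Step 2 and assume (S3).

**Accuracy of Steps 3 and 4.** From now on, $a<(4d+1)/(4d+2)$, so $\tau\ge n^{-1/2+c_0}$.

A batch mean in Step 3 has expectation $v=\Omega\Sigma\phi$, with $\|v\|\le\lambda$. Because $\phi(W)$ is bounded, its covariance operator satisfies $B\preceq CN^{-1}\Omega^2$. Also,

$$\operatorname{tr}\Omega^4\le C|S|M\sum_{l\ge0}2^{-l}\le CN .$$

The inner product of two independent batch means therefore has mean $\|v\|^2$ and variance $2\langle v,Bv\rangle+\operatorname{tr}B^2\le C/N$. Consequently, with probability tending to one,

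$$\max_j|\hat\kappa_j-\kappa_j|\le CN^{-1/2}=o(\tau).$$

By (S2) and (S3), $\max_j\|\hat\Gamma_j-\Gamma_j\|^2=o(1/\ell)$.

The $L^2$ error of a univariate or bivariate empirical distribution function has mean at most $n^{-1/2}$ and bounded differences $1/n$. McDiarmid's inequality gives

$$\max_{j\ne k}|\hat\omega_{jk}-\omega_{jk}|\le C(\log p/n)^{1/2}=o(\tau)$$

with unconditional probability tending to one. We work on the intersection of these events.

**Sure screening.** Write $P_{S,M_0}e=\Omega z$, with $z$ in the range of $P_{S,M_0}$. Since $\hat f$ has resolution $M$,

$$\|z\|^2\le\|e\|^2+Cs\sum_{l\ge1}2^l(2^{l-1}M)^{-2d}\le C\bar\Delta,\qquad \|e_S-\Omega z\|^2\le Csn^{-2d}.$$

For $j\in\mathcal U\setminus\mathcal C_0$, let $h_j=P_{j,m}f$. Because $f_{\mathcal U}=e-e_S$,

$$|\langle h_j,\Sigma f_{\mathcal U}\rangle|\le K\|\Gamma_j\|+K\kappa_j^{1/2}\|z\|+Cs^{1/2}n^{-d}\le C\ell^{-1/2}. \tag{S4}$$

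If $j\ne k$ are not joined, Hoeffding's covariance identity gives

$$|\langle h_j,\Sigma f_{\{k\}}\rangle|=\Big|\iint(F_{jk}-F_jF_k)\,h_j'(x)f_k'(y)\,dx\,dy\Big|\le C\omega_{jk}\le C\tau. \tag{S5}$$

Put $\mathcal U_t=\mathcal U\setminus\mathcal C_t$ and $n_t=|\mathcal U_t|$. For $t\ge1$, no member of $\mathcal U_t$ is joined to $\mathcal U\cap\mathcal C_{t-1}$. Sum (S4) over $j\in\mathcal U_t$, and split $\mathcal U$ into $\mathcal U_t$, $\mathcal U_{t-1}\setminus\mathcal U_t$, and $\mathcal U\cap\mathcal C_{t-1}$. Applying (S1), (A2), and (S5) to the three parts gives

$$\frac{c_f^2}{2\lambda}n_t\le\lambda K^2\{n_t(n_{t-1}-n_t)\}^{1/2}+Cn_t(\tau|\mathcal U|+\ell^{-1/2}).$$

By (S3), the last term is $o(1)n_t$. Hence $n_t\le(1-c_0)n_{t-1}$, and $n_{C_0\ell}=0$ for large $C_0$. This proves $\mathcal T\subset\widehat{\mathcal S}$. The geometric decay parallels that of inverses of band matrices (Demko, Moss, and Smith, 1984).

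**Model size.** We have $\sum_j\|\Gamma_j\|^2\le\lambda^2\bar\Delta$ and $\sum_j\kappa_j\le\lambda^2\operatorname{tr}\Omega^2\le Cn$. Thus $|\mathcal C_0|\le Cn/\tau$.

Fix $j,x,y$, and put $v_k=F_{jk}(x,y)-F_j(x)F_k(y)$ for $k\ne j$. By (A2),

$$\sum_kv_k^2=\operatorname{cov}\Big\{1(X_j\le x),\sum_kv_k1(X_k\le y)\Big\}\le\Big(\lambda\sum_kv_k^2\Big)^{1/2}.$$

Therefore $\sum_{k\ne j}\omega_{jk}^2\le\lambda$, and every degree in the graph is at most $4\lambda/\tau^2\le n$. This gives $|\widehat{\mathcal S}|\le n^{C\ell}$ and proves (ii).

Under (A6), the off-diagonal blocks of $\Sigma$ are integral operators with kernels $\pi_{jk}-\pi_j\pi_k$. Since $\|\Omega\|\le1$ and $|S|=s\ell^2$, we obtain $\sum_{j\notin S}\kappa_j\le K_1s\ell^2$. Hence $|\mathcal C_0|\le Cs\ell^3\bar\Delta$. Joined predictors have $\omega_{jk}\ge\tau/2$, so they are at most $C\ell$ apart in the ordering of (A6). Therefore $|\widehat{\mathcal S}|\le Cs\ell^5\bar\Delta$, which proves (iii). ∎

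### S2. The Least Favorable Models

The notation of Algorithm 1 is no longer used. Fix a small $\gamma\in(0,a/6)$. Constants may now depend on $\gamma$. Put

$$\delta=n^{-\gamma},\qquad\alpha=1/\ell,\qquad Q=\lceil4/\gamma\rceil,\qquad b=\lfloor s/(Q+1)\rfloor,$$

$$R=\lfloor b\delta^3\rfloor,\qquad M=\lceil n/(b\delta^3)\rceil,\qquad\nu=\lfloor bM^{-2d}\ell^{-2Q-4}\rfloor .$$

For part (i), choose $\gamma$ so that $\Delta n^{-6d\gamma}$ grows like a positive power of $n$ and $(6d+3)\gamma<\gamma_0$. For part (ii), choose it so that this power exceeds $1/2$. In both cases,

$$\nu=\Delta n^{-6d\gamma+o(1)},\qquad\nu R=s\Delta n^{-(6d+3)\gamma+o(1)}. \tag{S6}$$

Fix a smooth $\varphi$ with compact support in $(0,1)$, $\int\varphi=0$, and $\int\varphi^2=1$. Fix a smooth odd function $\chi$ that equals the identity near zero and is constant outside a bounded interval on each side. We require $0\le\chi'\le1$ and $|\chi|\le1/(2\|\varphi\|_\infty)$. For $x\in[0,1)$, put

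$$c(x)=\lfloor Mx\rfloor,\qquad\varphi_M(x)=\varphi\{Mx-c(x)\},\qquad\psi(x)=K(x-1/2)/2 .$$

We call $c(x)$ the *cell* of $x$. Note that $\|\psi\|_2>K/8$.

Take disjoint *blocks* $B_1,\ldots,B_Q$ of $b$ predictors each. Outside the blocks, take disjoint *groups* $G_1,\ldots,G_R$ of at most $\nu$ predictors each. This is possible by (A5).

The parameter $\Theta$ consists of vectors $\theta_{kc}\in\mathbb R^R$, one for each block predictor $k$ and cell $c$. Under the prior, these are independent $N(0,I_R)$ vectors. Let $\Theta_q$ be the $bM\times R$ matrix with rows $\theta_{kc}$, $k\in B_q$.

Given $\Theta$, one observation is generated as follows. The predictors outside the blocks are independent and uniform. Define $\eta_0\in\mathbb R^R$ by $\eta_{0h}=\nu^{-1/2}\sum_{j\in G_h}\psi(X_j)$. For $q=1,\ldots,Q$, given all earlier predictors, the $X_k$ with $k\in B_q$ are independent with densities

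$$1+\chi(\mu_{k,c(x)})\varphi_M(x),\qquad\text{where }\ \mu_{kc}=\alpha b^{-1/2}\theta_{kc}^{\rm T}\eta_{q-1}.$$

Then set

$$\eta_q=b^{-1/2}\sum_{k\in B_q}\varphi_M(X_k)\,\theta_{k,c(X_k)}-\alpha\eta_{q-1}. \tag{S7}$$

The cells $c(X_k)$ are uniform and independent of $\Theta$ and of the earlier predictors. Finally, for a chosen index $h$, let

$$Y=A\eta_{Qh}+\sum_{q=1}^Q\sum_{k\in B_q}\psi(X_k)+\varepsilon,\qquad A=\nu^{1/2}\ell^Q,\qquad\varepsilon\sim N(0,1). \tag{S8}$$

By (S7), this model is exactly additive. Each $j\in G_h$ has component $(-1)^Q\psi$, and the other groups are irrelevant. The subtraction in (S7) nearly cancels the effect of $\eta_{q-1}$ on $\eta_q$. It thus repeats, $Q$ times, the cancellation in the hidden-predictor example of Fan and Lv (2008).

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$. The variables below have all moments bounded by powers of $n$. Such complements therefore contribute $O(n^{-C})$ to their expectations, for every $C$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm of a matrix.

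**Lemma 1.** *Under the joint law of $\Theta$ and one observation, w.o.p. all entries of $\Theta$ and of $\eta_0,\ldots,\eta_Q$ are at most $\ell$ in absolute value, $\|\Theta_q\|^2\le2bM$ for all $q$, and $|\mu_{kc}|\le\delta/2$ for all $k,c$.*

*Proof.* The statements about $\Theta$ are standard Gaussian bounds, since $R=o(bM)$. Hoeffding's inequality handles $\eta_0$.

Suppose the entries of $\eta_{q-1}$ are at most $\ell$, and condition on $\eta_{q-1}$, which is independent of $\Theta_q$. Then $\mu_{kc}$ is centered normal with variance at most $R/b\le\delta^3$. This gives the bound on $\mu_{kc}$.

The summands in (S7) are i.i.d., with sub-Gaussian coordinates. By Gaussian integration by parts, each has mean $\alpha b^{-1/2}\eta_{q-1}E\chi'(\mu_{kc})$. Each coordinate of $\eta_q$ thus has conditional mean at most one in absolute value, and its fluctuation is sub-Gaussian with a bounded parameter. The result follows by induction. ∎

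**Lemma 2.** *W.o.p. under the prior, model (S8) satisfies (A1)–(A4) and (A6) for every $h$. Moreover, the spectrum of $\Sigma$ is $1+O(\alpha)$, $\omega_{jk}\le n^{-1/2}$ for $j\ne k$, and $E(\eta_q\eta_q^{\rm T}\mid\Theta)\preceq CI$.*

*Proof.* By Lemma 1 and Markov's inequality, w.o.p. $\Theta$ satisfies the bounds in Lemma 1, and each $\chi(\mu_{kc})-\mu_{kc}$ has conditional $L^2$ norm at most $n^{-10}$. Expectations in this proof are conditional on such a $\Theta$.

*The components.* The component of $k\in B_q$ is

$$\psi(x)+A(-\alpha)^{Q-q}b^{-1/2}\theta_{k,c(x),h}\,\varphi_M(x).$$

Since $A\le b^{1/2}M^{-d}\ell^{-2}$, all norms in (A1) of the second term are $O(1/\ell)$. Also, $|\mathcal T|\le Qb+\nu\le s$. Thus (A1), (A3), and (A4) hold.

*The spectrum.* We show by induction that, for $g$ involving no block after $B_q$,

$$Eg(X)^2=\{1+O(\alpha)\}\|g\|^2,\qquad|Eg(X)|\le C\alpha\|g\|. \tag{S9}$$

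This is clear for $q=0$. Assume it for $q-1$. For $v\in\mathbb R^R$, the variable $v^{\rm T}\eta_{q-1}$ is an additive function of norm at most $C|v|$,  because $\|\Theta_{q'}\|^2\le2bM$ for each $q'$. Hence $E\eta_{q-1}\eta_{q-1}^{\rm T}\preceq CI$, and $E\mu_{kc}^2\le CR/b$ for $k\in B_q$. In particular, $\pi_k=1+O(\alpha)$ uniformly.

Let $g$ be supported on $B_q$. Its conditional mean given the earlier predictors is $\sum_{k,c}w_{kc}\chi(\mu_{kc})$, where

$$w_{kc}=\int_{c(x)=c}g_k\varphi_M,\qquad|w|^2\le\|g\|^2/M .$$

Up to an $L^2$ error of $n^{-9}\|g\|$, this mean equals $\alpha b^{-1/2}(\Theta_q^{\rm T}w)^{\rm T}\eta_{q-1}$. Its $L^2$ norm is therefore at most $C\alpha\|g\|$.

The same bound applies to each $g_k$ separately. By conditional independence, the expected conditional variance of $g(X)$ is then $\{1+O(\alpha)\}\|g\|^2$. Adding a function of the earlier predictors gives (S9) for $q$. This proves the claims about the spectrum and about $\eta_q$, and hence (A2).

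*Condition (A6).* Two predictors outside the blocks are independent. By symmetry, it suffices to take $k\in B_q$ and $j\ne k$ not in a later block. Then $X_j$ and $X_k$ are conditionally independent given the predictors preceding $B_q$. So, for each $y$, the function $\pi_{jk}(\cdot,y)-\pi_j(\cdot)\pi_k(y)$ represents the linear functional

$$g_j\mapsto\varphi_M(y)\operatorname{cov}\{g_j(X_j),\chi(\mu_{k,c(y)})\}.$$

By (S9), the sum of $\iint(\pi_{jk}-\pi_j\pi_k)^2$ over these $j$ is at most $2\max_cE\mu_{kc}^2=o(1)$. The sum over all pairs is therefore $o(s)$.

The same representation gives

$$|F_{jk}(x,y)-F_j(x)F_k(y)|\le\frac{\alpha|\theta_{k,c(y)}^{\rm T}v_j(x)|}{b^{1/2}M}+n^{-10},$$

where $v_j(x)=\operatorname{cov}\{1(X_j\le x),\eta_{q-1}\}$. We have $|v_j(x)|\le C$, and $v_j$ does not depend on the vectors $\theta_{kc}$ attached to $k$. A Gaussian tail bound shows that, w.o.p. under the prior,

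$$\int\{\theta_{kc}^{\rm T}v_j(x)\}^2dx\le\ell^2\int|v_j(x)|^2dx .$$

Only polynomially many $v_j$ are nonzero, so this holds simultaneously. Hence $\omega_{jk}\le Cb^{-1/2}M^{-1}+n^{-10}=o(n^{-1/2})$. ∎

### S3. The Posterior Forgets Its Input

Now consider $n$ observations. Let $H_q$ be the $n\times R$ matrix of the values of $\eta_q$. Let $u_q$ and $\vartheta_q$ be the first two columns of $H_q$ and $\Theta_q$, with rows $u_{qi}$ and $\vartheta_{kc}$.

Let $\mathcal D$ consist of the values of all block predictors, together with columns $3,\ldots,R$ of $\Theta$ and $H_0$. By (S7), $\mathcal D$ determines those columns of every $H_q$.

For $k\in B_q$, put $c_{ik}=c(X_{ik})$ and $\varphi_{ik}=\varphi_M(X_{ik})$. In observation $i$, write $\mu_{k,c_{ik}}=\beta_{ik}+\xi_{ik}$, where

$$\xi_{ik}=\alpha b^{-1/2}\vartheta_{k,c_{ik}}^{\rm T}u_{q-1,i}$$

and $\beta_{ik}$ is determined by $\mathcal D$. Define

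$$L_{ik}(t)=t\varphi_{ik}-\log\{1+\chi(t)\varphi_{ik}\}.$$

Its first two derivatives are bounded, and $L_{ik}'(0)=0$.

For an array $z=(z_{ik})$ with $i\le n$ and $k\in B_q$, let $[z]$ be the $n\times bM$ matrix whose entry in row $i$ and column $(k,c)$ is $b^{-1/2}z_{ik}1(c_{ik}=c)$. Put

$$\Phi_q=[\varphi],\qquad\Xi_q=[L'(\beta)],\qquad\Lambda_{qi}=\frac1b\sum_{k\in B_q}\varphi_{ik}^2\,\vartheta_{k,c_{ik}}\vartheta_{k,c_{ik}}^{\rm T}.$$

Then $u_q=\Phi_q\vartheta_q-\alpha u_{q-1}$.

**Lemma 3.** *W.o.p., each cell of each block predictor contains at most $\delta^2b$ observations, and the following hold for all indices:*

$$|\beta_{ik}|\le\delta,\qquad\|\Phi_q\Phi_q^{\rm T}-I\|\le\delta,\qquad\|\Xi_q\|\le\delta; \tag{S10}$$

$$|\vartheta_{kc}|\le2\ell,\qquad|u_{qi}|\le2\ell,\qquad\|\Lambda_{qi}-I\|\le\delta. \tag{S11}$$

*Proof.* The cell counts are binomial with mean at most $\delta^3b$, which is a positive power of $n$. They are therefore at most $2\delta^3b$ w.o.p. Lemma 1 gives the first two bounds in (S11). These imply $|\xi_{ik}|\le4\ell b^{-1/2}=o(\delta)$, and hence the bound on $\beta_{ik}$.

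We use the matrix Bernstein inequality (Tropp, 2012) in the following form. If $T_1,\ldots,T_{n'}$ are i.i.d. positive semidefinite matrices of order at most $n$, with $\|T_1\|\le B$, then w.o.p.

$$\Big\|\frac1{n'}\sum_kT_k-ET_1\Big\|\le\ell\,(B\|ET_1\|/n')^{1/2}+\ell^2B/n'. \tag{S12}$$

When the norm bound holds only w.o.p., truncation gives (S12) with a negligible additional error.

Given $\Theta$, the rows of $H_{q-1}$ are i.i.d. Lemmas 1 and 2, and (S12) with $B=R\ell^2$, give $\|H_{q-1}\|^2\le Cn$ w.o.p. Condition on such an $H_{q-1}$, with entries bounded by $\ell$. The parameters and observations attached to different $k\in B_q$ are then i.i.d.

The summands of $\Lambda_{qi}$ are subexponential. Their mean is $I$, because $\chi$ is odd and the prior is symmetric. This proves the last bound in (S11).

For $z=\varphi$ or $z=L'(\beta)$, write $[z][z]^{\rm T}=b^{-1}\sum_kT_k$, where $(T_k)_{ii'}=z_{ik}z_{i'k}1(c_{ik}=c_{i'k})$. W.o.p., $\|T_k\|\le C\delta^3b$. Let $\bar z_i(\theta)$ be the conditional mean of $z_{ik}$ given that its cell has parameter $\theta$. With $\theta\sim N(0,I_R)$,

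$$ET_k=\operatorname{diag}(Ez_{ik}^2-M^{-1}E\bar z_i^2)+M^{-1}E\{\bar z(\theta)\bar z(\theta)^{\rm T}\}.$$

Let $\beta_i(\theta)$ and $\xi_i(\theta)$ be the corresponding values of $\beta_{ik}$ and $\xi_{ik}$. They are linear in $\theta$, and

$$\|E\beta\beta^{\rm T}\|+E|\xi|^2\le C\|H_{q-1}\|^2/b\le Cn/b .$$

For $z=\varphi$, we have $Ez_{ik}^2=1$ and, w.o.p., $\bar z_i=\beta_i+\xi_i$. For $z=L'(\beta)$, we have $Ez_{ik}^2\le CE\beta_i^2\le C\delta^3$ and, w.o.p.,

$$\bar z_i=\int\frac{\beta_i\varphi^2}{1+\beta_i\varphi}\{1+(\beta_i+\xi_i)\varphi\}=\beta_i+O(|\xi_i|).$$

In both cases, $M^{-1}\|E\bar z\bar z^{\rm T}\|\le C\delta^3$. Thus $ET_k$ is within $C\delta^3$ of $I$ in the first case, and of zero in the second. Applying (S12) proves (S10). ∎

Given $\mathcal D$ and $u_0=u$, the posterior $\Pi_u$ of $\vartheta=(\vartheta_1,\ldots,\vartheta_Q)$ has density

$$\frac1{\mathcal L(u)}\,e^{-|\vartheta|^2/2}\prod_{i,k}\{1+\chi(\beta_{ik}+\xi_{ik})\varphi_{ik}\}. \tag{S13}$$

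Up to a constant, the normalizer $\mathcal L(u)$ is the likelihood of $u$. Conditioning on the other predictors does not change $\Pi_u$, because they affect the blocks only through $H_0$.

Call $u$ *regular* for $\mathcal D$ if the following three conditions hold:

- $\mathcal D$ satisfies the cell-count bound and (S10);
- $E_{\Pi_u}|\vartheta|^2\le n^3$;
- (S11) fails with $\Pi_u$-probability at most $n^{-C_1}$, where $C_1$ is a sufficiently large constant.

By Lemma 3 and Markov's inequality, the actual $u_0$ is regular w.o.p.

Expression (S13) is unchanged if both $(\vartheta,u)$ are negated. It is also unchanged if the two columns are interchanged in both. These operations preserve regularity.

**Lemma 4.** *If $u$ and $u'$ are regular for the same $\mathcal D$, there is a coupling of $\Pi_u$ and $\Pi_{u'}$ such that*

$$E|u_Q-u_Q'|\le C\delta^{Q/2}(|u-u'|+n^{-1}). \tag{S14}$$

*Moreover,*

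$$|\nabla\log\mathcal L(u)-\nabla\log\mathcal L(u')|\le|u-u'|+n^{-1}. \tag{S15}$$

*Proof.* *A change of variables.* Put $\zeta_0=u$ and $\zeta_q=\vartheta_q-\alpha\Phi_q^{\rm T}u_{q-1}$. For fixed $u$, this transformation is triangular with unit Jacobian, and

$$u_q=\Phi_q\zeta_q+\alpha(\Phi_q\Phi_q^{\rm T}-I)u_{q-1}. \tag{S16}$$

Within block $q$, $\sum_{i,k}\xi_{ik}\varphi_{ik}=\alpha\langle\vartheta_q,\Phi_q^{\rm T}u_{q-1}\rangle$. Complete the square. Up to a factor that depends only on $\mathcal D$, the unnormalized density becomes $\exp(-\sum_{q\ge1}|\zeta_q|^2/2-V)$, where

$$V=\sum_{q=1}^QV_q(\vartheta_q,u_{q-1}),\qquad V_q=\sum_{i,\,k\in B_q}L_{ik}(\beta_{ik}+\xi_{ik})-\frac{\alpha^2}2|\Phi_q^{\rm T}u_{q-1}|^2 .$$

*One block.* Call a point *good* if it satisfies (S11). We show that $\nabla V_q$ is $C\delta$-Lipschitz on the set of good points. In this paragraph, we suppress the block index and write $u$ for $u_{q-1}$.

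For $|t|\le\delta$,

$$L_{ik}'(\beta_{ik}+t)=L_{ik}'(\beta_{ik})+\varphi_{ik}^2t+w_{ik}(t),\qquad w_{ik}(0)=0,\quad|w_{ik}'|\le C\delta .$$

At good points, therefore,

$$\nabla_\vartheta V_q=\alpha\Xi^{\rm T}u+\alpha[\varphi^2\xi+w(\xi)]^{\rm T}u,$$

$$\nabla_uV_q=\alpha\Xi\vartheta+\alpha[w(\xi)]\vartheta+\alpha^2\big((\Lambda_i-I)u_i\big)_{i\le n}-\alpha^2(\Phi\Phi^{\rm T}-I)u .$$

The cell-count bound and the Cauchy–Schwarz inequality give, for any array $z$,

$$\|[z]\|\le\delta b^{1/2}\max|z_{ik}|,\qquad|[z]^{\rm T}u|\le2\ell\delta|z|,\qquad|[z]\vartheta|\le2\ell|z| .$$

For two good points, they also give

$$\max|\xi_{ik}|\le4\ell b^{-1/2},\qquad|\xi-\xi'|\le2(|\vartheta-\vartheta'|+|u-u'|),$$

$$\sum_i\|\Lambda_i-\Lambda_i'\|^2\le C\ell^2\delta^2|\vartheta-\vartheta'|^2 .$$

Change one factor at a time in the two gradients, and use (S10), (S11), and $\alpha\ell=1$. Every term changes by at most $C\delta(|\vartheta-\vartheta'|+|u-u'|)$, as claimed.

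*All blocks.* By (S10) and (S16), $(\vartheta_q,u_{q-1})$ is linear in $\zeta_0,\ldots,\zeta_q$, and the coefficient of $\zeta_{q'}$ has norm at most $C\delta^{\max(0,\,q-1-q')}$. Write $\nabla_q$ for the gradient with respect to $\zeta_q$. For good points and $0\le q\le Q$, the chain rule gives

$$|\nabla_qV(\zeta)-\nabla_qV(\zeta')|\le C\sum_{q'=0}^Q\delta^{\max(1,\,|q-q'|)}|\zeta_{q'}-\zeta_{q'}'| .$$

Consequently,

$$\sum_{q=0}^Q\delta^{-q/2}|\nabla_qV(\zeta)-\nabla_qV(\zeta')|\le C\delta^{1/2}\sum_{q=0}^Q\delta^{-q/2}|\zeta_q-\zeta_q'| . \tag{S17}$$

At all points, good or not, $|\nabla V|\le n^C(1+|\vartheta|+|u|)$, because $L_{ik}'$ is bounded.

*The coupling.* We use the standard synchronous coupling of Langevin diffusions. Run two copies of

$$d\zeta_q=-\{\zeta_q+\nabla_qV(\zeta)\}\,dt+\sqrt2\,d\mathsf B_q,\qquad1\le q\le Q,$$

with the same Brownian motions, holding $\zeta_0=u$ and $\zeta_0'=u'$ fixed. The drifts are smooth and have linear growth, so the processes are nonexplosive and preserve $\Pi_u$ and $\Pi_{u'}$, respectively. Start each process in its stationary law.

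Let $D(t)=\sum_{q\ge1}\delta^{-q/2}E|\zeta_q(t)-\zeta_q'(t)|$, which is bounded in $t$. At each fixed time, both processes are at good points except with probability $2n^{-C_1}$. For large $C_1$, (S17), regularity, and the Cauchy–Schwarz inequality give

$$\sum_{q=0}^Q\delta^{-q/2}E|\nabla_qV(\zeta(t))-\nabla_qV(\zeta'(t))|\le\tfrac13\{D(t)+|u-u'|\}+n^{-2}. \tag{S18}$$

The Brownian motions cancel in the difference of the two processes. Hence

$$D(t)\le e^{-t}D(0)+\int_0^te^{-(t-t')}\big[\tfrac13\{D(t')+|u-u'|\}+n^{-2}\big]\,dt'.$$

It follows that $\limsup_tD(t)\le|u-u'|/2+2n^{-2}$. At a sufficiently large time, (S16) now gives (S14). Finally, $\nabla\log\mathcal L(u)=-E_{\Pi_u}\nabla_0V$, so the term $q=0$ in (S18) gives (S15). ∎

The total variation distance between $N(v,I)$ and $N(v',I)$ is at most $|v-v'|$. Also, $A\le n^{1/2}$, $\delta^{Q/2}\le n^{-2}$, and regular inputs have norm at most $2\ell n^{1/2}$. Thus (S14) has the following consequence.

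**Lemma 5.** *Let $\varepsilon\sim N(0,I_n)$ be independent noise, and let $u_Q^{(1)}$ be the first column of $u_Q$. If $u$ and $u'$ are regular for $\mathcal D$, the laws of $Au_Q^{(1)}+\varepsilon$ under $\Pi_u$ and $\Pi_{u'}$ are within $C\ell/n$ in total variation.*

### S4. Proof of Theorem 2

**Part (i).** Give every group $\nu$ members. Let $\bar P_h$ be the law of the data under (S8) with index $h$, averaged over the prior.

The joint law of $\Theta$ and the predictors does not depend on $h$. Condition on $\mathcal D$ and all predictors, and subtract the known sum in (S8) from the responses. Under $\bar P_1$, the result is $Au_Q^{(1)}+\varepsilon$ with $\vartheta\sim\Pi_{u_0}$.

Under $\bar P_2$, the second column appears in place of the first. By the symmetry of (S13), its law is that of the first column under $\Pi_{u_0'}$, where $u_0'$ is $u_0$ with its columns interchanged. Both inputs are regular w.o.p. Lemma 5 and the symmetry among the groups give

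$$\max_h\|\bar P_h-\bar P_1\|_{\rm TV}\to0 .$$

By Lemma 2 and the sure screening property, $\bar P_h(G_h\subset\widehat{\mathcal S})\to1$ uniformly in $h$. The same therefore holds under $\bar P_1$. So, under $\bar P_1$, the expected fraction of groups not contained in $\widehat{\mathcal S}$ tends to zero.

Hence there are values of $\Theta$ that satisfy the conclusions of Lemma 2 and for which the conditional expectation of this fraction also tends to zero. Under these models, $P(|\widehat{\mathcal S}|\ge\nu R/2)\to1$. Part (i) follows from (S6).

**Part (ii).** For a predictor $j$ outside the blocks, take $G_1=\{j\}$, leave the other groups empty, and set $h=1$. Let $\bar P^{(j)}$ be the law of the data, averaged over the prior. Write $Z\in[0,1]^n$ for the sample of $X_j$, so that $u_0=u(Z)=(\nu^{-1/2}\psi(Z),0)$. Given $\mathcal D$, the density of $Z$ is proportional to $\mathcal L\{u(z)\}$.

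The uniform law on the cube is a Lipschitz image of a standard Gaussian law. By the logarithmic Sobolev inequality of Gross (1975), every smooth positive density $\pi$ on the cube therefore satisfies

$$\int\pi\log\pi\le C\int|\nabla\log\pi|^2\pi,$$

with $C$ independent of the dimension. Since $\mathcal L$ is even, (S15) with $u'=-u$ gives $|\nabla\log\mathcal L(u)|\le|u|+n^{-1}$ for regular $u$. In all cases, this gradient is at most $n^C(1+E_{\Pi_u}|\vartheta|)$, so irregular inputs contribute negligibly. The mutual information thus satisfies

$$I(Z;\mathcal D)\le C\nu^{-1}E|\nabla\log\mathcal L(u_0)|^2\le Cn/\nu^2+o(1)\to0,$$

by (S6) and the choice of $\gamma$.

Let $Z'$ be the sample of another predictor $j'$ outside the blocks. By Pinsker's inequality, the law of $(Z,Z',\mathcal D)$ is within $o(1)$ of the product of its marginals, whether $j$ or $j'$ is the relevant predictor. These marginals are the same in the two cases.

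Consequently, both $u(Z)$ and $u(Z')$ are regular with probability tending to one. By Lemma 5, the two conditional laws of the responses are then within $o(1)$ of each other. The remaining predictors are independent of everything else. Hence

$$\max_{j,j'}\|\bar P^{(j)}-\bar P^{(j')}\|_{\rm TV}\to0 .$$

Fix $j$. Lemma 2 and sure screening now give $\bar P^{(j)}(j'\in\widehat{\mathcal S})\to1$, uniformly over all $j'$ outside the blocks. The blocks contain at most $s=o(p)$ predictors, so the expectation of $1-|\widehat{\mathcal S}|/p$ under $\bar P^{(j)}$ tends to zero. Choosing $\Theta$ as in part (i) proves (ii). The last assertion of the theorem is part of Lemma 2. ∎
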